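# The Depth of a Default Cascade — Smoothed Bounds for the Partition Algorithm and the Liquidity Amplifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu and Yao study $n$ banks linked by debts and by the market for one illiquid asset. Their partition algorithm finds the greatest equilibrium by identifying defaults in rounds, and may need about $n$ rounds. We determine how far this bound improves when cash positions are random.

We fix a positive, continuously differentiable inverse demand function of the fraction sold, and a bound $\rho<1$ on the interbank share of each bank's debt. The network is otherwise arbitrary. Bank sizes are polynomially comparable, illiquid holdings do not exceed liabilities, and cash positions are independent with noise of relative size $\sigma$, measured by Fisher information.

The expected number of rounds is then $O(\min\{n,n^{1/4}\sigma^{-1/2}\})$. It is $O(\log(n/\sigma))$ if liquidation proceeds are nondecreasing in the quantity sold. For every other $C^3$ inverse demand function with negative derivative, the first order is attained for large $n$ and small $\sigma$, on a liability graph that is a matching. The same lower bound holds for every deterministic method that must find the greatest equilibrium from aggregate stress tests at fixed prices. In this second case, for fixed small $\sigma$, the largest possible expected value of the normalized liquidity amplifier is of order $\sqrt n$.

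**Keywords:** systemic risk, fire sales, partition algorithm, liquidity amplifier, smoothed analysis

## 1 Introduction

A failing bank pays its creditors less and sells its assets. The creditors must then sell more, the price falls, and further banks fail. Chen, Liu and Yao [5] organize this process into a partition algorithm. Each round clears the debts of the banks already known to default, clears the asset market, and tests the remaining banks for solvency. The number of rounds counts the nonlinear systems that must be solved. It also measures the depth of their hierarchy of first-order, second-order and higher-order defaults.

Their guarantee is linear in the number of banks [5, Theorem 8], and a chain of banks with zero net worth attains it. That example needs exactly specified balance sheets. We ask what remains of it when each bank's cash is uncertain. We ask the same question about the liquidity amplifier of [5, Theorem 9], whose denominator can be arbitrarily close to zero.

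### 1.1 Contribution of the Current Paper

Throughout, the interbank share of each bank's debt is at most a fixed $\rho<1$, and the price is a fixed positive $C^1$ function $\varphi(y)$ of the fraction $y$ sold. We consider the $\sigma$-perturbed systems of Definition 3. These have polynomially comparable banks, holdings bounded by liabilities, and independent cash positions with smooth noise of relative size $\sigma$. For fixed small $\sigma$, the expected number of rounds in the worst such system is as follows.

| Channels present | Expected number of rounds |
|---|---|
| Market only | at most $2$ |
| Network only | $O(\log n)$ |
| Both, with $y\varphi(y)$ nondecreasing | $O(\log n)$ |
| Both, with any other $\varphi\in C^3$ such that $\varphi'<0$ | $\Theta(n^{1/4})$ |

Polynomial depth therefore survives the noise only when the two channels act together. The dividing line is the weak form of the condition under which Amini, Filipović and Minca [2] prove that the equilibrium is unique. In the last row we also determine the dependence on $\sigma$.

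The upper bound rests on a comparison between cash and price. If a round leaves only a small deficit unaccounted for, its price is at most slightly above the exact equilibrium price of a slightly richer system. Under random cash, the two systems have nearly the same distribution. This comparison also bounds the expected liquidity amplifier, with no dependence on the network or the demand function.

The lower bound uses banks with equal total liabilities, each having at most one counterparty. For order $n^{1/4}$ rounds, the tentative price stays a constant distance above the equilibrium price, and a constant fraction of all banks pass the solvency test although they eventually fail. The same example shows that a search over fixed-price stress scenarios cannot certify the greatest equilibrium with a smaller order of scenarios.

As in [5], we count rounds. We do not bound the numerical work inside a round.

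### 1.2 Related Literature

The model combines the clearing mechanism of Eisenberg and Noe [8] with fire sales in the manner of Cifuentes, Ferrucci and Shin [7]. Algorithms that enlarge a default set appear in [8], [2], [5], Rogers and Veraart [11], and Feinstein [9]. Their termination guarantees are linear in $n$, because a bank can enter the set only once. Besting, Hoefer and Huth [3] give polynomial algorithms for extremal clearing states under piecewise linear payment rules, without an asset market. Probabilistic studies such as Amini, Cont and Minca [1] analyze the size of a cascade on a random graph. Here the graph is chosen adversarially and the quantity of interest is the depth. We know of no earlier smoothed bound on the number of rounds with fire sales.

Smoothed analysis is due to Spielman and Teng [13]. Without price impact, the partition algorithm is a form of policy iteration, with $\rho$ in the role of a discount factor. Geometric convergence in that case is familiar; see Ye [15]. Christ and Yannakakis [6] prove smoothed lower bounds for policy iteration on general undiscounted decision processes. The parameter $\rho$ bounds the financial connectivity of Glasserman and Young [10].

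Two ingredients of our proof have precedents. Comparing a random input with a slightly shifted copy in total variation is a known anti-concentration method, developed systematically by Chatterjee [4]. Bounding a linearization error by a step length times a change of slope underlies the quadratic convergence of Rote's sandwich algorithm [12]. Our task is to make these ideas apply to an equilibrium that may be discontinuous in the input and whose default set is revealed with a delay through the network.

### 1.3 Paper Organization

Section 2 describes the model, the algorithm and the random shocks. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 concludes. The proofs are in Appendix A.

## 2 Basic Model: The Partition Algorithm under Random Shocks

### 2.1 Notations

Vectors are rows, except for the column $\mathbf 1$ of ones. We write $|v|$ for the $L_1$ norm, $\wedge$ for the minimum, and $v^+$ and $v^-$ for the positive and negative parts. Index sets used as subscripts select subvectors and submatrices.

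Bank $i$ has total liabilities $\ell_i>0$, of which the fraction $p_{ij}$ is owed to bank $j$. It holds $s_i\ge0$ units of the illiquid asset, and $S=|s|>0$. Its cash $a_i\ge0$ is the sum of its external income and its liquid securities. In the notation of [5], $a_i=\beta_i+\bar y_i$ and $s_i=\bar s_i$. When $t$ units are sold in total, the price is $Q(t)$.

**Assumption 1.** (i) The row sums of $P=(p_{ij})$ are at most $\rho\in(0,1)$. (ii) $Q(t)=\varphi(t/S)$, where $\varphi\in C^1[0,1]$ is positive and nonincreasing, and $\varphi(0)=1$.

Assumption 1 is in force throughout. We set $\kappa=\max(-\varphi'/\varphi)$. For $Q(t)=e^{-\gamma t}$, this is $\gamma S$.

### 2.2 Equilibrium and the Partition Algorithm

After the sale quantities are eliminated, the equilibrium conditions of [5] for the repayments $x$ and the price $q$ read
$$
x=\ell\wedge(a+xP+qs),\qquad q=Q\Big(\sum_i s_i\wedge\frac{(\ell_i-a_i-(xP)_i)^+}{q}\Big).
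$$
We work with the unpaid debt $u=\ell-x$. Let $\xi=\ell-\ell P-a$ be the cash shortfall when all interbank debts are honored.

For a set $\mathcal D$ of banks and a price $q>0$, let $u^{\mathcal D}(q)$ solve
$$
u_i=1_{\{i\in\mathcal D\}}\big(\xi_i+(uP)_i-qs_i\big)^+ . \tag{1}
$$
The right side is a monotone $\rho$-contraction in $L_1$, so the solution exists and is unique. The corresponding shortfalls and total sales are
$$
d^{\mathcal D}(q)=\xi+u^{\mathcal D}(q)P,\qquad 
A_{\mathcal D}(q)=|s_{\mathcal D}|+\sum_{i\notin\mathcal D}s_i\wedge\frac{d_i^{\mathcal D}(q)^+}{q}.
$$
All three quantities are continuous in $(q,a)$, nonincreasing in $(q,a)$, and nondecreasing in $\mathcal D$.

Write $u(q)$ and $d(q)$ when $\mathcal D$ contains every bank. The true default set at price $q$ is $\mathcal D(q)=\{i:d_i(q)>qs_i\}$, and the true sales are
$$
A(q)=A_{\mathcal D(q)}(q)=\sum_i s_i\wedge\frac{d_i(q)^+}{q}.
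$$
The greatest equilibrium has price and default set
$$
q^*=\max\{q>0:q\le Q(A(q))\},\qquad \mathcal D^*=\mathcal D(q^*).
$$
We write $q^*(a)$ and $\mathcal D^*(a)$ when the cash vector varies.

> **Partition Algorithm** [5, Section 3.1]
>
> - **Step 0.** Put $\mathcal D_1=\emptyset$ and $k=1$.
> - **Step 1.** Compute $q_k=\max\{q>0:q\le Q(A_{\mathcal D_k}(q))\}$. Put $u^k=u^{\mathcal D_k}(q_k)$, $d^k=d^{\mathcal D_k}(q_k)$ and $z^k=d^k-q_ks$.
> - **Step 2.** Put $\mathcal D_{k+1}=\mathcal D_k\cup\{i:z_i^k>0\}$. Stop if the set has not grown. Otherwise increase $k$ and return to Step 1.

Step 1 returns the greatest fixed point of the map $H$ in [5]. By continuity, both maxima above are attained with equality. In particular, $q_k=Q(A_k)$, where $A_k=A_{\mathcal D_k}(q_k)$.

Let $T\le n+1$ be the number of rounds, including the last one, which finds no new default. We keep all sequences constant after round $T$. The algorithm ends with $q_T=q^*$ and $\mathcal D_T=\mathcal D^*$ [5, Theorem 8]. Lemma 11 includes a short proof.

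### 2.3 Random Shocks

The data $(\ell,P,s,Q)$ are deterministic, and $a\ge0$ is random.

**Assumption 2.** There are constants $\Lambda,F\ge1$ such that:

(i) for every $\eta>0$, the laws of $a$ and $a+\eta s$ are within total variation distance $\Lambda\eta$;

(ii) conditionally on the other coordinates, each $a_i$ has a density bounded by $F/|\ell|$.

By part (i), the expectation of a $[0,1]$-valued function of $a$ changes by at most $\Lambda\eta$ under the shift. The constant $F$ will enter only through its logarithm. Independence is not required, but it is our main case. Recall that the Fisher information of an absolutely continuous density $f$ on $\mathbb R$ is $\int (f')^2/f$.

**Definition 3.** For $0<\sigma\le1$, a system is *$\sigma$-perturbed* if the $a_i$ are independent, each $a_i/\ell_i$ has Fisher information at most $\sigma^{-2}$, and $s_i\le\ell_i$ and $\ell_i\ge|\ell|/n^2$ for all $i$.

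For instance, lognormal ratios $a_i/\ell_i$ with parameters in a fixed compact set meet the noise condition with a constant $\sigma$.

**Proposition 4.** *A $\sigma$-perturbed system satisfies Assumption 2 with $\Lambda=\sqrt n/\sigma$ and $F=n^2/\sigma$.*

## 3 Upper Bounds for Arbitrary Networks

### 3.1 The Deficit Left by a Round

Define
$$
w_k=\sum_{i\notin\mathcal D_k}(z_i^k)^+ .
$$
This is the amount that round $k$ assumed would be repaid, but which the debtors turn out not to have. The algorithm stops exactly when $w_k=0$. Also $w_1\le|\xi^+|\le|\ell|$.

Let $Z_{\mathcal D}=(I-P_{\mathcal D})^{-1}$ be the network multiplier of [5], and put
$$
V(\mathcal D)=s_{\mathcal D}Z_{\mathcal D}\mathbf 1,\qquad V_k=V(\mathcal D_k).
$$
When the default set is $\mathcal D$, unpaid debt grows at rate $V(\mathcal D)$ as the price falls. The Neumann series shows that $V$ is nondecreasing and that $0\le V\le S/(1-\rho)$.

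**Proposition 5.** *For every cash vector and every $k\ge1$,*
$$
w_{k+1}\le\rho w_k+(q_k-q_{k+1})(V_{k+2}-V_{k+1}), \tag{2}
$$
$$
w_{k+1}\le\rho w_k+A_kQ(A_k)-A_{k+1}Q(A_{k+1}). \tag{3}
$$

The network alone shrinks the deficit by the factor $\rho$. By (3), the market can replenish it only if selling more brings in less money. By (2), the replenishment is at most the product of a price decline and an increase of $V$. Each of these has a bounded total over the whole run.

### 3.2 The Number of Rounds

A small deficit does not imply that the price is near $q^*$. The next lemma provides a substitute for that implication. Let $\Gamma(q)=q-Q(A(q))$.

**Lemma 6.** *Let $\eta>0$.*

*(i) For $q>\eta$, the default set at price $q$ with cash $a$ equals the default set at price $q-\eta$ with cash $a+\eta s$.*

*(ii) If $\Gamma(q)\le\eta$ with cash $a$, then $q\le q^*(a+\eta s)+\eta$.*

So if a price far above $q^*$ nearly clears the market, a small transfer proportional to holdings raises the greatest equilibrium price by a large amount. Assumption 2(i) limits the probability of that event.

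**Theorem 7.** *Suppose Assumption 2 holds, and let $K=\max\{1,\kappa/(1-\rho)\}$. Then*
$$
\mathbb E\,T\le 2+\frac{2}{1-\sqrt\rho}\left(\lceil\log_4(n^3F)\rceil+11K\sqrt{\frac{\Lambda}{1-\rho}}\right). \tag{4}
$$
*If $y\varphi(y)$ is nondecreasing on $[0,1]$, then also*
$$
\mathbb E\,T\le 3+\frac{\log(n^3F)}{\log(1/\rho)}. \tag{5}
$$

For independent shocks, $\Lambda$ is of order $\sqrt n/\sigma$. The square root in (4) then produces the exponent $1/4$.

### 3.3 Liquidity Amplifier

Let $\mathcal L^*$ be the set of solvent banks that sell a positive amount in the greatest equilibrium. Let $s^*$ be the vector of sales, and put $\gamma=-Q'(|s^*|)/Q(|s^*|)$. The liquidity amplifier in [5, Eq. (32)] equals $\gamma\cdot\mathrm{Amp}$, where
$$
\mathrm{Amp}=\frac{1}{1-\gamma\big(|s^*_{\mathcal L^*}|+s_{\mathcal D^*}Z_{\mathcal D^*}P_{\mathcal D^*,\mathcal L^*}\mathbf 1\big)} .
$$
This normalized amplifier is the ratio of the full price effect of a small sale to its first-order effect. We read $1/0$ as $+\infty$.

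**Theorem 8.** *Under Assumption 2, $\mathrm{Amp}$ is almost surely positive and finite, and $\mathbb E\,\mathrm{Amp}\le1+\Lambda$.*

**Remark 1.** A common shock gives much stronger bounds. Add $Us$ to the cash vector of a $\sigma$-perturbed system, where $U$ is independent of it and uniform on $[0,\sigma_c]$, with $\sigma_c\le1$. Assumption 2 now holds with $\Lambda=1/\sigma_c$ and the same $F$. Hence $\mathbb E\,T=O(\sigma_c^{-1/2}+\log(n/\sigma))$ and $\mathbb E\,\mathrm{Amp}\le1+1/\sigma_c$.

## 4 Lower Bounds: Interaction of the Two Channels

### 4.1 A Deep Cascade on a Matching

Put
$$
r=r(n,\sigma)=\min\{n,\;n^{1/4}\sigma^{-1/2}\}.
$$

**Theorem 9.** *Fix $\rho\in(0,1)$. Suppose that $\varphi\in C^3[0,1]$, that $\varphi'<0$, and that $y\varphi(y)$ is not nondecreasing. There are positive constants $c,\sigma_0,n_0$, depending only on $\rho$ and $\varphi$, with the following property.*

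*For all $n\ge n_0$ and $0<\sigma\le\sigma_0$, there is a $\sigma$-perturbed system in which all $\ell_i$ are equal, the liability graph is a matching, and the following hold together with probability at least $9/10$.*

*(i) For every $k\le cr$, we have $q_k\ge q^*+c$, and at least $cn$ banks of $\mathcal D^*$ lie outside $\mathcal D_{k+1}$. In particular, $T>cr$.*

*(ii) $\mathrm{Amp}\ge c\sqrt n$.*

*(iii) For every set $\Pi$ of at most $cr$ prices, there is a cash vector $\tilde a\ge0$ with $q^*(\tilde a)\ge q^*(a)+c$, such that $\mathcal D(q)$, $A(q)$ and $|u(q)|$ are the same under $a$ and $\tilde a$ for all $q$ in a neighborhood of $\Pi$.*

The system has three groups of banks. One group is insolvent from the outset. The second consists of borrowers whose default prices are spread over an interval. The third consists of their lenders, who remain solvent and cover credit losses by selling.

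We choose the default prices so that, on average, the cash the banks raise tracks the cash the market supplies over a whole interval of prices. The noise and the finite number of banks disturb this balance by $O(r^{-2})$ per bank. Now let a round lower the price by $\delta$. A fraction of order $\delta$ of the borrowers newly default, with deficits of order $\delta$, and the round ignores the resulting sales by their lenders. The omission is of order $\delta^2$ per bank. The market therefore appears to clear after a decline of order $1/r$ at most. Appendix A.3 turns this description into a proof.

Part (iii) applies beyond the partition algorithm. Consider a deterministic method that knows $(\ell,P,s,Q)$ and learns about $a$ only by running stress scenarios. A scenario specifies a price and reports the default set, total sales and total unpaid debt, along with the derivatives of these totals in the price. Suppose the method finds $q^*$ with error less than $c/2$ for every cash vector. Then it must run more than $cr$ scenarios on the event in Theorem 9, even if it chooses them adaptively. Otherwise it would receive the same reports under $a$ and $\tilde a$.

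### 4.2 The Threshold in Market Liquidity

Let $\mathcal T(n,\sigma)$ be the supremum of $\mathbb E\,T$ over all $\sigma$-perturbed systems of $n\ge2$ banks with given $\rho$ and $\varphi$.

**Corollary 10.** *The constants below depend only on $\rho$ and $\varphi$, except in (iii), where they also depend on $\sigma$.*

*(i) If $y\varphi(y)$ is nondecreasing, then $\mathcal T(n,\sigma)=O(\log(n/\sigma))$.*

*(ii) In all cases $\mathcal T(n,\sigma)=O(r)$. Under the hypotheses of Theorem 9, for $n\ge n_0$ and $\sigma\le\sigma_0$,*
$$
\mathcal T(n,\sigma)=\Theta\big(\min\{n,\;n^{1/4}\sigma^{-1/2}\}\big).
$$

*(iii) Under the same hypotheses, for fixed $\sigma\le\sigma_0$, the supremum of $\mathbb E\,\mathrm{Amp}$ over these systems is $\Theta(\sqrt n)$.*

Part (i) includes the pure network model, in which $\varphi\equiv1$. If instead $P=0$, then $A_\emptyset=A$. The first round finds $q^*$ and $\mathcal D^*$, so $T\le2$. This completes the table in Section 1.1.

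**Remark 2.** For $Q(t)=e^{-\gamma t}$, the logarithmic bound applies when $\gamma S\le1$, and the lower bound applies for each fixed value $\gamma S>1$. The experiments in [5, Section 5] use markets on both sides. Their baseline has $\gamma S\approx0.15$, and their least liquid setting has $\gamma S\approx1.17$.

## 5 Conclusions

For $\sigma$-perturbed systems with fixed $\rho$, $\varphi$ and small $\sigma$, the linear bound for the partition algorithm improves to $O(n^{1/4})$ in expectation. Among smooth inverse demand functions with negative derivative, a further improvement in order is possible exactly when liquidation proceeds are nondecreasing. When they are not, a deep hierarchy of defaults can arise although no bank has more than one counterparty.

Some questions remain. For independent uniform shocks, the constant $\Lambda$ can be of order $n/\sigma$, and we have not determined whether the exponent $1/4$ persists. We have not shown that the logarithmic bound is sharp. Markets with several illiquid assets are also outside our analysis.

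## A Proof of Main Results

### A.1 Proofs for the Results in Section 2

For a fixed set $\mathcal D$, the price computed in Step 1 is upper semicontinuous in $a$. All quantities generated by the algorithm are therefore Borel functions of $a$. Parts (i) and (ii) of the next lemma restate properties established in [5].

**Lemma 11.**

*(i) The sequence $q_k$ is nonincreasing, and $u^k,d^k,z^k,A_k$ are nondecreasing. Moreover $\mathcal D_{k+1}=\{i:z_i^k>0\}$, and $u_i^k=z_i^k>0$ for $i\in\mathcal D_k$.*

*(ii) We have $q_k\ge q^*$ and $\mathcal D_k\subseteq\mathcal D^*$, with equality for $k\ge T$.*

*(iii) Increasing $a_i$ by $t>0$ decreases both $d_i^k$ and $z_i^k$ by at least $t$.*

*Proof.* (i) The sets $\mathcal D_k$ increase, so the monotonicity properties stated after (1) give the first assertion. A bank in $\mathcal D_k$ has $z_i^j>0$ for some $j<k$, and hence $z_i^k>0$. The rest follows from (1).

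(ii) Suppose $\mathcal D_k\subseteq\mathcal D^*$. Then $A_{\mathcal D_k}(q^*)\le A(q^*)$, so $q_k\ge q^*$. It follows that $z^k\le d(q^*)-q^*s$ and $\mathcal D_{k+1}\subseteq\mathcal D^*$. This proves the inequalities by induction. In round $T$, we have $z_i^T\le0$ outside $\mathcal D_T$, so $u^T=u(q_T)$ and $\mathcal D_T=\mathcal D(q_T)$. Hence $q_T=Q(A(q_T))$, which gives $q_T\le q^*$.

(iii) Mark the run with more cash by primes. If $\mathcal D_k'\subseteq\mathcal D_k$, then $q_k'\ge q_k$ and $u'^k\le u^k$. Thus $d'^k\le d^k$ and $z'^k\le z^k$, with a gap of at least $t$ in coordinate $i$. In particular $\mathcal D'_{k+1}\subseteq\mathcal D_{k+1}$, and induction applies. ∎

*Proof of Proposition 4.* Let $f_i$ be the density of $a_i$. Its Fisher information satisfies $I_i\le(\sigma\ell_i)^{-2}$. The scores $f_i'(a_i)/f_i(a_i)$ are independent, with mean zero and variances $I_i$. For the joint density $f$,
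$$
\int|f(v-\eta s)-f(v)|\,dv\le\eta\int\Big|\sum_is_i\partial_if\Big|
=\eta\,\mathbb E\Big|\sum_is_i\frac{f_i'(a_i)}{f_i(a_i)}\Big|
\le\eta\Big(\sum_is_i^2I_i\Big)^{1/2}\le\frac{\eta\sqrt n}{\sigma}.
$$
Also $\sup f_i\le\int|f_i'|\le\sqrt{I_i}\le n^2/(\sigma|\ell|)$. ∎

### A.2 Proofs for the Results in Section 3

Let $\omega^k_i=(z_i^k)^+$ for $i\notin\mathcal D_k$, and $\omega_i^k=0$ otherwise. Then $|\omega^k|=w_k$ and $(z^k)^+=u^k+\omega^k$.

*Proof of Proposition 5.* Write $\mathcal D=\mathcal D_{k+1}$, $\mathcal E=\mathcal D_{k+2}\setminus\mathcal D$ and $\delta=q_k-q_{k+1}$. On $\mathcal D$, we have $u^k+\omega^k=z^k$ and $u^{k+1}=z^{k+1}$. Outside $\mathcal D$, both $u^k$ and $u^{k+1}$ vanish. Subtracting gives
$$
(u^{k+1}-u^k)_{\mathcal D}=(\omega^k+\delta s)_{\mathcal D}Z_{\mathcal D}. \tag{6}
$$
Since $z^k\le0$ on $\mathcal E$,
$$
w_{k+1}\le\sum_{i\in\mathcal E}(z_i^{k+1}-z_i^k)
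=\omega^k_{\mathcal D}Z_{\mathcal D}P_{\mathcal D,\mathcal E}\mathbf 1
+\delta\big(|s_{\mathcal E}|+s_{\mathcal D}Z_{\mathcal D}P_{\mathcal D,\mathcal E}\mathbf 1\big).
$$
The first term is at most $\rho w_k$, because
$$
P_{\mathcal D,\mathcal E}\mathbf 1\le\rho\mathbf 1-P_{\mathcal D}\mathbf 1\le\rho(I-P_{\mathcal D})\mathbf 1.
$$
For the second term, let $v=s_{\mathcal D\cup\mathcal E}Z_{\mathcal D\cup\mathcal E}$. The Neumann series gives $v_{\mathcal D}\ge s_{\mathcal D}Z_{\mathcal D}$. The equation defining $v$ gives $v_{\mathcal E}\ge s_{\mathcal E}+v_{\mathcal D}P_{\mathcal D,\mathcal E}$. Summing coordinates shows that the coefficient of $\delta$ is at most $V_{k+2}-V_{k+1}$. This proves (2).

Next, $(d_i^k)^+$ is the sum of bank $i$'s sale proceeds, $u_i^k$ and $\omega_i^k$. Summing over $i$ and using $d^k=\xi+u^kP$ yields
$$
w_k=\xi\mathbf 1-u^k(\mathbf 1-P\mathbf 1)-A_kQ(A_k)+|(d^k)^-|.
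$$
The last term is nonincreasing in $k$. By (6),
$$
(u^{k+1}-u^k)(\mathbf 1-P\mathbf 1)\ge(1-\rho)|u^{k+1}-u^k|\ge(1-\rho)w_k.
$$
Subtracting the identity for $k$ from the identity for $k+1$ proves (3). ∎

*Proof of Lemma 6.* Let $q>\eta$. Replacing $(a,q)$ by $(a+\eta s,q-\eta)$ leaves $\xi-qs$ unchanged. It therefore leaves the unpaid debts and the default set unchanged, which proves (i).

The shortfall $d=d(q)$ becomes $d-\eta s$, and
$$
s_i\wedge\frac{(d_i-\eta s_i)^+}{q-\eta}\le s_i\wedge\frac{d_i^+}{q}.
$$
Indeed, if $d_i\ge qs_i$, the right side is $s_i$. Otherwise $q(d_i-\eta s_i)\le(q-\eta)d_i$. So the sales $A'$ of the richer system at price $q-\eta$ are at most $A(q)$. If $\Gamma(q)\le\eta$, then $Q(A')\ge Q(A(q))\ge q-\eta$, and hence $q^*(a+\eta s)\ge q-\eta$. For $q\le\eta$, assertion (ii) is immediate. ∎

A small deficit controls both the current price and the current value of $V$.

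**Lemma 12.** *Let $K$ be as in Theorem 7 and let $\eta,t>0$. If $w_k\le S\eta$, then*
$$
q_k\le q^*(a+K\eta s)+K\eta, \tag{7}
$$
$$
V_k\ge V\big(\mathcal D^*(a+(K\eta+t)s)\big)-\frac{S\eta}{(1-\rho)t}. \tag{8}
$$

*Proof.* The $\rho$-contraction $u\mapsto(\xi+uP-q_ks)^+$ has fixed point $u(q_k)$ and sends $u^k$ to $u^k+\omega^k$. Therefore
$$
|u(q_k)-u^k|\le\frac{w_k}{1-\rho}. \tag{9}
$$
Since $u(q_k)\ge u^k$ and $\mathcal D_k\subseteq\mathcal D(q_k)$, it follows that
$$
0\le q_k\big(A(q_k)-A_k\big)\le\frac{w_k}{1-\rho}.
$$
The function $\log Q$ is $(\kappa/S)$-Lipschitz, so
$$
\Gamma(q_k)=Q(A_k)-Q(A(q_k))\le\frac\kappa S\,q_k\big(A(q_k)-A_k\big)\le K\eta.
$$
Lemma 6(ii) gives (7).

Put $p=q^*(a+(K\eta+t)s)+K\eta+t$ and $\mathcal E=\mathcal D^*(a+(K\eta+t)s)$. By (7) and the monotonicity of $q^*$, we have $p-q_k\ge t$. By Lemma 6(i), $\mathcal E=\mathcal D(p)$ for the original cash vector.

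For any set $\mathcal D$, the function $\Phi_{\mathcal D}(q)=(\xi-qs)_{\mathcal D}Z_{\mathcal D}\mathbf 1$ is affine with slope $-V(\mathcal D)$. The inequality
$$
u(q)_{\mathcal D}\ge(\xi-qs)_{\mathcal D}+u(q)_{\mathcal D}P_{\mathcal D}
$$
implies $\Phi_{\mathcal D}(q)\le|u(q)|$, with equality for $\mathcal D=\mathcal D(q)$. Also $\Phi_{\mathcal D_k}(q_k)=|u^k|$. Hence
$$
(p-q_k)\big(V(\mathcal E)-V_k\big)
=\big[\Phi_{\mathcal E}(q_k)-\Phi_{\mathcal D_k}(q_k)\big]+\big[\Phi_{\mathcal D_k}(p)-\Phi_{\mathcal E}(p)\big]
\le|u(q_k)|-|u^k|.
$$
Together with (9), this proves (8). ∎

*Proof of Theorem 7.* There are three steps.

*Step 1: Very small positive deficits are unlikely.* Let $\epsilon=|\ell|/(n^3F)$. Fix $i$, $k$ and all cash positions except $a_i$. By Lemma 11(iii), the values of $a_i$ for which $z_i^k\in(0,\epsilon]$ lie in an interval of length $\epsilon$. By Assumption 2(ii) and a union bound over $i,k\le n$, with probability at least $1-1/n$ no such $z_i^k$ exists. On that event, $w_k\le\epsilon$ implies $w_k=0$. Since $T\le n+1$ always,
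$$
\mathbb E\,T\le1+\mathbb E\min\{k:w_k\le\epsilon\}. \tag{10}
$$
If $y\varphi(y)$ is nondecreasing, then (3) and $A_{k+1}\ge A_k$ give $w_k\le\rho^{k-1}|\ell|$. Substituting into (10) proves (5).

*Step 2: Reducing the deficit by a factor of four.* Let $k(\eta)$ be the first $k$ with $w_k\le S\eta$. Define
$$
X=q_{k(\eta)}-q^*,\qquad Y=\frac{1-\rho}{S}\big(V(\mathcal D^*)-V_{k(\eta)}\big).
$$
Both lie in $[0,1]$. Take square roots in (2), sum over $k\ge k(\eta)$, and apply the Cauchy–Schwarz inequality to the two telescoping sums. This gives
$$
(1-\sqrt\rho)\sum_{k\ge k(\eta)}\sqrt{w_k}\le\sqrt{S\eta}+\sqrt{\frac{SXY}{1-\rho}}.
$$
Every $k$ with $k(\eta)\le k<k(\eta/4)$ has $w_k>S\eta/4$. Consequently
$$
k(\eta/4)-k(\eta)\le\frac{2}{1-\sqrt\rho}\left(1+\sqrt{\frac{XY}{(1-\rho)\eta}}\right). \tag{11}
$$

The functions $q^*(a)$ and $(1-\rho)V(\mathcal D^*(a))/S$ take values in $[0,1]$. Lemma 12 and Assumption 2(i) therefore give, for every $t>0$,
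$$
\mathbb EX\le\Lambda K\eta+K\eta\le2K\Lambda\eta,\qquad \mathbb EY\le\Lambda(K\eta+t)+\eta/t.
$$
If $\Lambda\eta\le1$, the choice $t=\sqrt{\eta/\Lambda}$ gives $\mathbb EY\le3K\sqrt{\Lambda\eta}$. Using $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$ in this case and $XY\le1$ otherwise, we obtain
$$
\mathbb E\sqrt{XY/\eta}\le\sqrt\Lambda\cdot
\begin{cases}\sqrt6\,K(\Lambda\eta)^{1/4},&\Lambda\eta\le1,\\[2pt] (\Lambda\eta)^{-1/2},&\Lambda\eta>1.\end{cases} \tag{12}
$$

*Step 3: Summing over scales.* Let $\eta_j=4^{-j}|\ell|/S$ and $j_0=\lceil\log_4(n^3F)\rceil$. Then $k(\eta_0)=1$ and $S\eta_{j_0}\le\epsilon$. Along this sequence, the two cases of (12) form geometric series. Their sum is at most
$$
\Big(\frac{\sqrt6\,K}{1-2^{-1/2}}+2\Big)\sqrt\Lambda\le11K\sqrt\Lambda.
$$
Summing (11) over $0\le j<j_0$ and applying (10) proves (4). ∎

*Proof of Theorem 8.* By Lemma 11(iii) with $k=n+1$ and Assumption 2(ii), almost surely $d_i(q^*)\notin\{0,q^*s_i\}$ for all $i$. The sets of defaulting banks and solvent sellers are then constant near $q^*$. Writing them as $\mathcal D$ and $\mathcal L$, we have locally
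$$
A(q)=|s_{\mathcal D}|+\frac{\xi_{\mathcal L}\mathbf 1+(\xi-qs)_{\mathcal D}Z_{\mathcal D}P_{\mathcal D,\mathcal L}\mathbf 1}{q}.
$$
Differentiation gives $\Gamma'(q^*)=1/\mathrm{Amp}$. This derivative is nonnegative, because $\Gamma(q^*)=0$ and $\Gamma>0$ above $q^*$.

If $0<v<\mathrm{Amp}$, then $\Gamma(q^*+v\eta)\le\eta$ for all small $\eta>0$. Lemma 6(ii) therefore implies
$$
\mathrm{Amp}\le1+\liminf_{j\to\infty}\,j\big(q^*(a+s/j)-q^*(a)\big).
$$
Each term under the limit is nonnegative and has expectation at most $\Lambda$. Fatou's lemma completes the proof. ∎

### A.3 Proofs for the Results in Section 4

We use a standard maximal inequality and include its short proof.

**Lemma 13.** *Let $H_1,\dots,H_N$ be independent random functions from $\mathbb R$ to $[0,v]$, each nonincreasing and right-continuous. Then*
$$
\mathbb E\sup_q\Big|\sum_i\big(H_i(q)-\mathbb EH_i(q)\big)\Big|\le4v\sqrt N.
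$$

*Proof.* By Gaussian symmetrization, the left side is at most $\sqrt{2\pi}\,\mathbb E\sup_q|\sum_iG_iH_i(q)|$, with independent standard normal $G_i$. Condition on the $H_i$, and add an index $\infty$ with $H_i(\infty)=0$. Put $t(q)=v\sum_iH_i(q)\in[0,v^2N]$. For $q<q'$,
$$
\sum_i\big(H_i(q)-H_i(q')\big)^2\le t(q)-t(q').
$$
The Sudakov–Fernique inequality [14] states that, of two centered Gaussian processes, one with uniformly smaller increment variances has no larger expected supremum. Comparison with Brownian motion at the times $t(q)$ gives $\mathbb E\sup_q\sum_iG_iH_i(q)\le v\sqrt{2N/\pi}$. The process vanishes at $\infty$, so taking absolute values costs at most a factor of two. ∎

*Proof of Theorem 9.* All constants depend only on $\rho$ and $\varphi$. Let $N=\lfloor n/3\rfloor$. The system will have $S=N$. Define $M(q)=q\varphi^{-1}(q)$ on $[\varphi(1),1]$. For $q$ in this interval and $0\le t\le N$,
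$$
q\le Q(t)\iff qt\le NM(q). \tag{13}
$$

*Step 1: Choosing a price.* By hypothesis there are $q_a<q_b$ with $M(q_a)<M(q_b)$. Since $M\ge0=M(1)$, for every small $m>0$ the function $M(q)-mq$ attains its maximum over $[q_a,1]$ at an interior point $\bar q$. By Sard's theorem, we may take $m$ to be a regular value of $M'$. Then
$$
M'(\bar q)=m,\qquad M''(\bar q)<0,\qquad M(q)\le M(\bar q)+m(q-\bar q)\quad\text{for }q\in[\bar q,1]. \tag{14}
$$
With $\bar y=\varphi^{-1}(\bar q)$, we have $m=\bar y+\bar q/\varphi'(\bar y)<\bar y<1$. Hence
$$
0<M(\bar q)-m\bar q<\bar q(1-m). \tag{15}
$$

*Step 2: Choosing the default prices.* Let $h\in(0,1/4]$ be a small constant, to be fixed in Step 3. Define $g:[0,3]\to(\varphi(1),\bar q]$ by $g(0)=\bar q$ and
$$
M'(g(t))=m+(1-\rho)ht,
$$
using the local inverse of $M'$. Then $g\in C^2$ and $g'=(1-\rho)h/M''(g)<0$. Put
$$
J=[q_-,q_+]=[g(7/4),g(5/4)].
$$
Let $|J|$ be the length of $J$ and $q_c$ its midpoint.

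Let $\varepsilon$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Its mean is zero and its Fisher information is $\pi^2$. Let $U$ be uniform on $[1,2]$ and independent of $\varepsilon$. For $0<\tau\le h$, define
$$
\theta=g(U+\tau\varepsilon),\qquad b(q)=\mathbb E(\theta-q)^+,\qquad W=M+(1-\rho)hb.
$$
The density $\pi_\tau$ of $U+\tau\varepsilon$ is continuous, supported in $[3/4,9/4]$, at most one, and equal to one on $[5/4,7/4]$. Since $b''$ is the density of $\theta$,
$$
W''(g(t))=M''(g(t))\big(1-\pi_\tau(t)\big).
$$
Thus $W$ is affine on $J$ and concave on $[q_-,\bar q]$. It agrees with $M$ near and above $\bar q$. By (14), there are $\alpha_0,\alpha_1$ such that
$$
W(q)\le\alpha_0+\alpha_1q\ \text{ on }[q_-,1],\quad\text{with equality on }J. \tag{16}
$$
Since $|b|,|b'|\le1$ on $J$ and $q_\pm=\bar q+O(h)$, we have $\alpha_1=m+O(h)$ and $\alpha_0=M(\bar q)-m\bar q+O(h)$, uniformly in $\tau$.

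*Step 3: The banks.* Let $\lambda\in(0,h]$, to be chosen in Step 4. Put $f=\alpha_1+\lambda$ and $h'=1-f-h$. Let $\varepsilon_i,\varepsilon_i',\varepsilon_i''$ be independent copies of $\varepsilon$. For $1\le i\le N$, set
$$
t_i=1+\frac{i-1/2}{N},\qquad \theta_i=g(t_i+\tau\varepsilon_i),\qquad \zeta_i=\alpha_0-\lambda q_c-h\,\mathbb E\theta_i+\tau\varepsilon_i'.
$$
Every bank has total liabilities $3/(1-\rho)$. Borrower $i$ owes the fraction $\rho$ of its liabilities to lender $i$. All other debts are external. The remaining data are as follows.

| Group | Number of banks | Holding | Shortfall $\xi$ |
|---|---|---|---|
| Borrowers | $N$ | $h$ | $h\theta_i$ |
| Lenders | $N$ | $h'$ | $\zeta_i$ |
| Insolvent banks | $n-2N$ | $fN/(n-2N)$ | $2+\tau\varepsilon_i''$ |

By (15), we can fix $h$ so small that, for all $\tau,\lambda\le h$ and all realizations, $f,h'\in(0,1)$ and
$$
2h\le\zeta_i\le q_-h'-2h. \tag{17}
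$$
From now on $h$ is a constant. All holdings are below one, they sum to $N$, and the cash vector $a=\ell-\ell P-\xi$ is positive.

The coordinates of $a$ are independent. If a variable $X$ has score $\psi(X)$, then $g(X)$ has score $(\psi-g''/g')(X)/g'(X)$. Hence every $a_i/\ell_i$ has Fisher information at most $(C_0/\tau)^2$ for a constant $C_0$. We take $\tau=C_0\sigma$, which makes the system $\sigma$-perturbed.

At a price $q\in[q_-,1]$, the insolvent banks sell everything. Borrower $i$ raises $h(q\wedge\theta_i)$ and leaves $h(\theta_i-q)^+$ unpaid. By (17), lender $i$ is solvent and raises $\zeta_i+\rho h(\theta_i-q)^+$. With $B(q)=\sum_i(\theta_i-q)^+$, the total proceeds are
$$
R(q):=qA(q)=Nfq+\sum_i(h\theta_i+\zeta_i)-(1-\rho)hB(q). \tag{18}
$$
It follows that
$$
\frac{R(q)}N-M(q)=\lambda(q-q_c)+\big[\alpha_0+\alpha_1q-W(q)\big]+e(q), \tag{19}
$$
where
$$
e(q)=\frac1N\sum_i\big(h(\theta_i-\mathbb E\theta_i)+\tau\varepsilon_i'\big)-(1-\rho)h\Big(\frac{B(q)}N-b(q)\Big).
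$$
The error $e$ does not depend on $\lambda$.

*Step 4: Controlling the noise.* Put $\eta=\tau/\sqrt N+N^{-2}$, which is of order $r^{-2}$. Writing $e'$ for the right derivative, we claim that
$$
\mathbb E\sup|e|=O(\eta),\qquad \mathbb E\sup|e'|=O(N^{-1/2}). \tag{20}
$$
The first term of $e$ has mean zero and variance $O(\tau^2/N)$. Next, the functions
$$
H_i(q)=(\theta_i-q)^+-(g(t_i+\tau)-q)^+
$$
are nonincreasing, with values in $[0,2\tau\max|g'|]$. Lemma 13 gives $\mathbb E\sup|B-\mathbb EB|=O(\tau\sqrt N)$.

For fixed $\varepsilon$ and $q$, the function $t\mapsto(g(t+\tau\varepsilon)-q)^+$ is Lipschitz, and its derivative has total variation bounded by a constant. On a cell of length $1/N$, the error of the midpoint rule is at most $N^{-2}$ times the variation of the derivative on that cell. Summing over the cells of $[1,2]$ and averaging over $\varepsilon$ gives $\sup|\mathbb EB/N-b|=O(N^{-2})$. This proves the first part of (20).

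For the second part, note that
$$
e'(q)=(1-\rho)h\Big(\frac{\#\{i:\theta_i>q\}}N-\mathbb P(\theta>q)\Big). \tag{21}
$$
Apply Lemma 13 to the indicators $1_{\{\theta_i>q\}}$. The midpoint error for a monotone indicator is at most $1/N$, so (20) follows.

By Markov's inequality, there is a constant $C_1$ such that, with probability at least $9/10$,
$$
\sup|e|\le C_1\eta,\qquad \sup|e'|\le C_1/\sqrt N. \tag{22}
$$
Set $\lambda=8C_1\eta/|J|$. We have $\tau,\lambda\le h$ once $\sigma_0$ is small and $n_0$ is large. For the rest of the proof, assume (22).

By (16) and (19),
$$
|R/N-M|\le5C_1\eta\quad\text{on }J. \tag{23}
$$
The same equations give $R>NM$ on $[q_+-|J|/4,\,1]$ and $R(q_-)<NM(q_-)$. By (13),
$$
q_-<q^*<q_+-|J|/4. \tag{24}
$$

Let $c_2=\min_J(-M'')>0$ and $\delta=C_2\sqrt\eta$. Choose the constant $C_2$ so large that
$$
\frac{\rho c_2\delta^2}{8}\ge20C_1\eta,\qquad \frac{c_2\delta^2}{16}\ge5C_1\eta+\frac{\delta\sqrt\eta}{4}. \tag{25}
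$$
Adjusting $\sigma_0$ and $n_0$, we may assume $\delta\le|J|/64$. For an interval $[p-\delta,p]\subseteq J$ and a function $\psi$, write
$$
\Delta\psi=\psi(p-\delta)-2\psi(p-\delta/2)+\psi(p).
$$
Since $\Delta M\le-c_2\delta^2/4$, equations (18), (23) and (25) give
$$
(1-\rho)h\,\Delta B=-\Delta R\ge Nc_2\delta^2/8. \tag{26}
$$

*Step 5: Proof of (i).* Put $q_0=1$. Fix $k\ge1$, and let $p=\min\{q_{k-1},q_+\}$ and $q=p-\delta$. We show that $q_k\ge q$. If $q<q_-$, this follows from (24) and $q_k\ge q^*$. So assume $q\ge q_-$.

No lender belongs to $\mathcal D^*$. Thus $\mathcal D_k$ contains only insolvent banks and borrowers with $\theta_i>q_{k-1}\ge p$. At price $q$, all insolvent banks and all borrowers therefore sell the same amounts in $A_{\mathcal D_k}$ as in $A$. If borrower $i$ is outside $\mathcal D_k$, its lender raises $\rho h(\theta_i-q)^+$ less in $A_{\mathcal D_k}$. Hence
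$$
qA_{\mathcal D_k}(q)\le R(q)-\rho h\sum_{\theta_i\le p}(\theta_i-q)^+.
$$
The contribution of borrower $i$ to $\Delta B$ is zero if $\theta_i>p$, and at most $(\theta_i-q)^+$ otherwise. The last sum is therefore at least $\Delta B$. By (23), (25) and (26),
$$
qA_{\mathcal D_k}(q)\le N\big(M(q)+5C_1\eta-\rho c_2\delta^2/8\big)\le NM(q).
$$
Now (13) gives $q_k\ge q$. By induction, $q_k\ge q_+-k\delta$.

For $k\le|J|/(8\delta)$, we obtain $q_k\ge q_+-|J|/8>q^*+|J|/8$. Every borrower with
$$
q_+-|J|/4<\theta_i\le q_+-|J|/8
$$
then belongs to $\mathcal D^*\setminus\mathcal D_{k+1}$. The density of $\theta$ on $J$ is at least $1/\max|g'|$. By (21) and (22), the number of these borrowers is at least a constant times $N$ when $n_0$ is large. Since $1/\delta$ is of order $r$, part (i) follows.

*Step 6: Proof of (ii).* By the proof of Theorem 8, almost surely $A$ is differentiable at $q^*$ and $1/\mathrm{Amp}=\Gamma'(q^*)\ge0$. Put $y^*=\varphi^{-1}(q^*)=A(q^*)/N$. Differentiating $\Gamma(q)=q-\varphi(A(q)/N)$ and using (16), (19) and (24), we get
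$$
\Gamma'(q^*)=\frac{|\varphi'(y^*)|}{q^*}\Big(\frac RN-M\Big)'(q^*)
\le\kappa\Big(\lambda+\frac{C_1}{\sqrt N}\Big)=O(n^{-1/2}).
$$

*Step 7: Proof of (iii).* The interval $[q_+-|J|/8,\,q_+]$ contains at least $|J|/(32\delta)$ disjoint closed intervals of length $\delta$. If $c$ is small, one of them, say $[p-\delta,p]$, misses $\Pi$.

While two default prices lie in $(p-\delta,p)$, move them apart by equal amounts until one reaches an endpoint. This produces values $\tilde\theta_i$ with the same sum, at most one of which lies in the open interval. Put
$$
\tilde\zeta_i=\zeta_i+\rho h(\theta_i-\tilde\theta_i),
$$
and let $\tilde a$ be the resulting cash vector. It is positive. The margins in (17) ensure that all lenders remain solvent sellers at prices of at least $q_-$. Hence (18) holds for the new system, with functions $\tilde R$ and $\tilde B$.

At a price below $p-\delta$, every altered borrower defaults and sells everything in both systems. The shortfall of its lender is unchanged, and so is the total unpaid debt of the borrowers. At a price above $p$, the altered borrowers and their lenders are solvent in both systems, and their combined shortfall is unchanged. Thus $\mathcal D(q)$, $A(q)$ and $|u(q)|$ agree outside $[p-\delta,p]$.

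By continuity, $\tilde R=R$ at both endpoints. At most one borrower contributes to $\Delta\tilde B$, and it contributes at most $\delta/2$. So $\Delta\tilde R\ge-\delta/2$. At the midpoint $q=p-\delta/2$, equations (23) and (26) give
$$
\tilde R(q)=R(q)+\frac{\Delta R-\Delta\tilde R}{2}
\le N\Big(M(q)+5C_1\eta-\frac{c_2\delta^2}{16}+\frac{\delta}{4N}\Big).
$$
Since $1/N\le\sqrt\eta$, the right side is at most $NM(q)$ by (25). By (13) and (24), $q^*(\tilde a)\ge q\ge q^*(a)+|J|/8$. Taking $c$ small enough for all three parts completes the proof. ∎

*Proof of Corollary 10.* Insert the constants of Proposition 4 into Theorems 7 and 8. Inequality (5) gives (i). Inequality (4), together with $T\le n+1$ and $\log(n/\sigma)=O(n^{1/4}\sigma^{-1/2})$, gives the upper bound in (ii). Theorem 8 gives the upper bound in (iii). The lower bounds follow from parts (i) and (ii) of Theorem 9. ∎
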